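# The size of arbitrage-free lattice approximations of multistage stochastic programming problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Approximating a Markov process can turn a bounded multistage problem into an unbounded one. We ask how large a finite lattice must be to exclude this false arbitrage simultaneously in all linear problems whose costs are driven by the process. We characterize such lattices by an intertwining relation and, for positive continuous transition densities, construct them from the smoothing distributions of Šmíd and Kozmík. For a nondegenerate stationary Gaussian autoregression in $\mathbb R^p$ with an invertible coefficient matrix, the least width that gives a small mean error $\delta$ over $T$ stages has exact order $T\delta^{-p}$. For a Gaussian random walk, with a fixed small error relative to the standard deviation, it has order $\log T$. Both results follow from bounds in which the horizon enters through the accumulated loss of correlation.

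## 1 Introduction

Multistage stochastic programs are rarely solved with the distribution for which they were formulated. The random parameters are usually replaced by a scenario tree, whose size grows exponentially with the number of stages (Pflug and Pichler 2014). When the parameters are Markov, the tree may be replaced by a finite Markov chain, called a lattice. The problem can then be solved by Markov Stochastic Dual Dynamic Programming, which keeps one collection of cuts per node (Philpott et al. 2013; Löhndorf and Shapiro 2019).

In financial problems, closeness of the distributions is not enough. If positions are unlimited, an arbitrarily small error in a conditional mean can make the approximate problem unbounded. For trees, a general remedy is known: aggregation by conditional expectations preserves martingales and yields bounds on the optimal value (Wright 1994; Klaassen 1998; for bounds under convexity assumptions, see Kuhn 2008 and Maggioni and Pflug 2019). Aggregating a Markov process, however, usually destroys the Markov property. For lattices, dual quantization keeps the martingale property of the approximated process (Pagès and Wilbertz 2012; Jourdain and Pagès 2019), but in general not that of the claims written on it.

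Šmíd and Kozmík (2024) met this difficulty in their *smoothed quantization*, which attaches to each node the unconditional distribution restricted to a cell. They removed the false arbitrage by adjusting the transition probabilities to a condition derived from the problem at hand. In their conclusions, they suggest looking for a more general protection that could be built into the approximation from the start.

In this paper, we ask what such a protection costs: **how many nodes does a lattice need if it is to create false arbitrage in no problem at all?** We consider problems in which the Markov process enters the costs.

We first show that the protection is equivalent to an intertwining relation between the lattice and the process. The relation goes back to Rogers and Pitman (1981), and the coupling we use to Diaconis and Fill (1990). We then apply the splitting technique of Athreya and Ney (1978) and Nummelin (1978) to the smoothing distributions. This gives protected lattices whose width grows linearly in time.

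Our main results determine when this growth is necessary. For a scalar Gaussian Markov process with unit variances and one-step correlations $0<|a_t|<1$, put
$$\Theta=1+\sum_{t=2}^T(1-a_t^2).$$
We prove that, for small $\delta$, the least width $k^\star(\delta)$ with mean error at most $\delta$ at every stage satisfies
$$c\,\Theta\,\delta^{-1}\le k^\star(\delta)\le C\,\Theta\,\delta^{-1}\log^{3/2}(\Theta/\delta).$$
The logarithm can be dropped if $\delta$ is fixed or if the $|a_t|$ stay away from one. We also give multivariate versions. Ordinary quantization needs order $\delta^{-1}$ points, so the price of the protection is essentially the factor $\Theta$. It is of order $T$ for a mean-reverting process, but only $\log T$ for a random walk.

Time-homogeneous intertwinings between the Ornstein–Uhlenbeck process and particular chains were studied by Miclo and Patie (2019), and approximate finite-state representations of diffusions by Kontoyiannis and Meyn (2009). We know of no earlier result on the least size of an exactly intertwined chain with a given accuracy and horizon.

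Section 2 states the problem and Sect. 3 characterizes the protected lattices. The construction follows in Sect. 4, the Gaussian bounds in Sect. 5 and examples in Sect. 6. Section 7 concludes. Auxiliary results and two proofs are deferred to the Appendix.

## 2 Multistage problem with random costs

Let $\xi$ be a Markov process on $\{0,\dots,T\}$ with values in $\mathbb R^p$, deterministic $\xi_0$ and finite first moments. Denote its transition kernels by $\mu_t$, and put $\tilde\mu_t=\mathcal L(\xi_t)$ and $\bar\xi_t=(\xi_1,\dots,\xi_t)$. We write
$$\mu_tg(x)=\int g(y)\,\mu_t(dy|x),\qquad \omega\mu_t=\int\mu_t(\bullet|x)\,\omega(dx).$$
The symbol $\|\bullet\|$ denotes the $l_1$ norm, $|\bullet|$ the Euclidean norm or its operator norm, and $\|\bullet\|_\infty$ the essential supremum norm.

We consider the problems
$$v=\inf\ \mathbb E\sum_{t=0}^T\psi_t(\xi_t)'x_t\qquad\text{s.t. }x_0\in\mathcal X_0,\quad(x_{t-1},x_t)\in\mathcal X_t,\ 1\le t\le T.\tag{1}$$
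Here the $\mathcal X_t$ are deterministic polyhedra, the $\psi_t$ are bounded measurable vector functions, and $x_t$ is a bounded measurable function of $\bar\xi_t$.

One instance will be used repeatedly. Fix a stage $t$, bounded measurable functions $f_1,\dots,f_m,g$ and reals $\lambda_1,\dots,\lambda_m,\lambda$. In the *trade problem*, we choose $x\ge0$ at stage $t$ and pay
$$x\Big(\sum_l\lambda_lf_l(\xi_t)+\lambda g(\xi_{t+1})\Big),$$
the last term being omitted for $t=T$. This has the form (1), with $f_l$ and $g$ the costs of variables constrained to equal $\lambda_lx$ and $\lambda x$. Its value is $0$ if the conditional mean of the bracket at stage $t$ is a.s. nonnegative, and $-\infty$ otherwise.

**Remark 1** Suppose that we simply substitute another process $\varsigma$, with $\varsigma_0=\xi_0$, for $\xi$. The trade problems with $m=1$, $f_1=\mu_{t+1}g$ and $\lambda_1=-\lambda=\pm1$ stay bounded only if $\mathbb E(g(\varsigma_{t+1})|\bar\varsigma_t)=\mu_{t+1}g(\varsigma_t)$. If this holds for all $g$ and $t$, then $\varsigma$ has the distribution of $\xi$. Hence no proper approximation by substitution protects all problems, and we must allow other ways of assigning costs to nodes.

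## 3 Arbitrage-free lattices

**Definition 1** A *lattice* consists of

- a Markov chain $\varepsilon_t\in\{1,\dots,k_t\}$ with $k_0=1$, transition probabilities $\pi_{t,i,j}$ and $q_{t,i}=\mathbb P[\varepsilon_t=i]>0$;
- arbitrary mappings $L_t$ from bounded measurable functions to $\mathbb R^{k_t}$ that leave constants unchanged.

Its *width* is $\max_tk_t$. We denote by $\hat v$ the value of (1) when each cost coefficient $f(\xi_t)$ is replaced by $L_tf(\varepsilon_t)$ and $x_t$ is a function of $\bar\varepsilon_t$. The lattice is *arbitrage-free* if $v>-\infty$ implies $\hat v>-\infty$ for every problem (1).

**Theorem 1** *The following are equivalent.*

(i) *The lattice is arbitrage-free.*

(ii) *$\hat v\ge v$ for every problem (1).*

(iii) *There are distributions $\omega_{t,i}$, with $\omega_{0,1}=\tilde\mu_0$, such that $L_tf(i)=\int f\,d\omega_{t,i}$ and*
$$\omega_{t-1,i}\,\mu_t=\sum_j\pi_{t,i,j}\,\omega_{t,j},\qquad 1\le t\le T,\ 1\le i\le k_{t-1}.\tag{2}$$

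*In this case, $\varepsilon_t$ can be generated from $\bar\xi_t$ and independent random numbers so that*
$$\mathcal L(\xi_t|\bar\varepsilon_t)=\omega_{t,\varepsilon_t}.\tag{3}$$

*Proof* Clearly, (ii) implies (i).

Assume (i). By the trade problems,
$$\sum_l\lambda_lf_l+\lambda\mu_{t+1}g\ge0\quad\tilde\mu_t\text{-a.e.}\quad\Longrightarrow\quad\sum_l\lambda_lL_tf_l+\lambda\pi_{t+1}L_{t+1}g\ge0 .$$
Changing all signs shows that equalities are preserved too. Hence $L_t$ is linear and positive, $L_0f=f(\xi_0)$, and $L_t\mu_{t+1}g=\pi_{t+1}L_{t+1}g$. Iterating the last relation gives
$$\sum_iq_{t,i}L_tf(i)=\int f\,d\tilde\mu_t .$$
The finitely additive probability $\omega_{t,i}(S)=L_t\mathbf 1_S(i)$ is thus bounded by $\tilde\mu_t/q_{t,i}$, so it is countably additive. Uniform approximation by simple functions yields (iii).

Assume (iii). Given $\varepsilon_{t-1}=i$, draw $\varepsilon_t=j$ with probability
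$$\frac{d(\pi_{t,i,j}\,\omega_{t,j})}{d(\omega_{t-1,i}\,\mu_t)}(\xi_t),$$
using a new independent random number. If (3) holds at $t-1$, then $\mathcal L(\xi_t|\bar\varepsilon_{t-1})=\omega_{t-1,i}\mu_t$. By (2), the probabilities therefore sum to one a.s., and
$$\mathbb P[\varepsilon_t=j,\ \xi_t\in\bullet\,|\,\bar\varepsilon_{t-1}]=\pi_{t,i,j}\,\omega_{t,j}.$$
By induction, $\varepsilon$ has the required distribution and (3) holds.

By (3), a feasible lattice policy $x_t(\bar\varepsilon_t)$ has the same expected cost under $\psi_t(\xi_t)$ as on the lattice. Averaging it over the random numbers gives a function of $\bar\xi_t$ with that expected cost, which is feasible by convexity. This proves (ii). □

**Remark 2** The proof of (iii) ⇒ (ii) also works for integrable costs, and for costs and constraints that depend on a further process which is independent of $\xi$ and is not approximated. Further, the nested mean-CVaR dominates the expectation. So the corresponding risk-averse lattice problem is bounded whenever the true risk-neutral problem is.

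**Definition 2** The *resolution* of an arbitrage-free lattice with representatives $e_{t,i}\in\mathbb R^p$ is
$$r_t=\sum_iq_{t,i}\int\|y-e_{t,i}\|\,\omega_{t,i}(dy)=\mathbb E\|\xi_t-e_{t,\varepsilon_t}\| .$$
We denote by $k^\star(\delta)$ the least width of an arbitrage-free lattice with $r_t\le\delta$ for all $t$.

**Remark 3** The resolution controls the nested distance. Let $\mu_t$ be $K_t$-Lipschitz in the Wasserstein distance, let $e_{0,1}=\xi_0$, and let the representatives of each stage be distinct. By (2) and the triangle inequality, the mean distance between $\mu_t(\bullet|e_{t-1,i})$ and the conditional distribution of the next representative is at most $K_tr_{t-1}+r_t$. Proposition 1 of Šmíd and Kozmík (2024) then bounds the nested distance by $\sum_t(K_tr_{t-1}+r_t)\prod_{s>t}(1+K_s)$.

It is convenient to restate (2) in terms of densities. Let
$$R_tf(y)=\mathbb E(f(\xi_{t-1})|\xi_t=y).$$

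**Definition 3** A *system* is a finite family of bounded functions $\phi_{t,i}$, starting from the single function $\phi_{0,1}=1$, such that
$$R_t\phi_{t-1,i}=\sum_jB_{t,i,j}\,\phi_{t,j}\quad\tilde\mu_t\text{-a.e.},\qquad\text{where } B_{t,i,j}\ge0,\quad\sum_iB_{t,i,j}=1.\tag{4}$$

Summing over $i$ shows that $\sum_j\phi_{t,j}=1$ for all $t$.

**Proposition 1** *Every arbitrage-free lattice defines a nonnegative system by $\phi_{t,i}\,\tilde\mu_t=q_{t,i}\,\omega_{t,i}$. Conversely, every nonnegative system arises in this way once its null functions are deleted.*

*Proof* The densities exist because $\sum_iq_{t,i}\omega_{t,i}=\tilde\mu_t$. As $(f\tilde\mu_{t-1})\mu_t=(R_tf)\tilde\mu_t$, the equations in (2) and (4) are equivalent under $q_{t-1,i}\pi_{t,i,j}=B_{t,i,j}q_{t,j}$. The condition on the columns of $B_t$ says that $q_t=q_{t-1}\pi_t$. In the converse direction, integrating (4) shows that the rows of $\pi_t$ sum to one. □

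## 4 Construction from the smoothing distributions

Assume that $\mu_t(dy|x)=f_t(x,y)\,\tilde\mu_t(dy)$, where $f_t$ is measurable, positive and continuous in $y$. For each $t$, take a measurable partition $C_{t,1},\dots,C_{t,n_t}$ of $\mathbb R^p$ with representatives, and let $\epsilon_t(y)$ be the representative of the set containing $y$. Put
$$\underline f_t(x,y)=\inf_{y'\in C_{t,j}}f_t(x,y')\quad\text{for }y\in C_{t,j},\qquad\alpha_t=\frac{\underline f_t(\xi_{t-1},\xi_t)}{f_t(\xi_{t-1},\xi_t)} .$$

**Theorem 2** *Under this assumption, there is an arbitrage-free lattice with $k_t\le1+n_1+\dots+n_t$ and*
$$r_t\le\mathbb E\|\xi_t-\epsilon_t(\xi_t)\|+\mathbb E\big[(1-\alpha_t)\|\xi_t\|\big],\qquad1\le t\le T.\tag{5}$$

*Proof* At stage $t$, keep the labels of all the nodes of stage $t-1$ and add new nodes $(t,j)$, $1\le j\le n_t$. The new nodes get the smoothing distributions $\omega_{t,(t,j)}=\tilde\mu_t(\bullet|C_{t,j})$. For a node $i$ of stage $t-1$, put
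$$\pi_{t,i,(t,j)}=\iint_{y\in C_{t,j}}\underline f_t(x,y)\,\tilde\mu_t(dy)\,\omega_{t-1,i}(dx),$$
and define $\pi_{t,i,i}$ and $\omega_{t,i}$ by
$$\pi_{t,i,i}\,\omega_{t,i}(dy)=\Big(\int(f_t-\underline f_t)(x,y)\,\omega_{t-1,i}(dx)\Big)\tilde\mu_t(dy).$$
There are no other transitions, and nodes of probability zero are omitted. Since $\underline f_t(x,\bullet)$ is constant on each $C_{t,j}$, (2) holds.

Summing with the weights $q_{t-1,i}$, we see that node $(t,j)$ carries the measure $\mathbb E[\alpha_t;\ \xi_t\in\bullet\cap C_{t,j}]$, and the old nodes together carry $\mathbb E[1-\alpha_t;\ \xi_t\in\bullet]$. Give node $(t,j)$ the representative of $C_{t,j}$, and the old nodes the representative $0$. This yields (5). □

The following algorithm runs this lattice along a true trajectory. It satisfies (3), by the same induction as in Theorem 1.

**Algorithm 1**

1. Start at the root.
2. For each $t=1$ to $T$:
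   - observe $\xi_t$ and find $j$ with $\xi_t\in C_{t,j}$;
   - with probability $\alpha_t$ put $\varepsilon_t=(t,j)$, and otherwise put $\varepsilon_t=\varepsilon_{t-1}$.

For fine partitions, the old nodes are rarely visited, so one might expect that most of them can be saved. The next section shows that this depends on the process.

## 5 Gaussian processes

From now on, $c$ and $C$ denote positive constants that depend only on $p$. Let
$$\xi_t=A_t\xi_{t-1}+(I-A_tA_t')^{1/2}U_t,\qquad A_1=0,\quad|A_t|<1,\tag{6}$$
where the $U_t$ are i.i.d. standard normal in $\mathbb R^p$. Every $\xi_t$, $t\ge1$, is then standard normal. Any nondegenerate Gaussian Markov process takes this form after standardization at each stage. Put
$$\Theta=\sum_{t=1}^T(1-|A_t|^2)\in[1,T].$$

**Proposition 2** *If $1-|A_t|^2\ge\sigma^2>0$ for all $t$, then $k^\star(\delta)\le CT(\sigma\delta)^{-p}$ for $0<\delta\le1$.*

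*Proof* See Appendix B.1. □

The lower bound applies to all arbitrage-free lattices, whatever their transitions and node distributions.

**Theorem 3** *Let $A_2,\dots,A_T$ be invertible. There is $\delta_0>0$, depending only on $p$, such that for $0<\delta\le\delta_0$ every arbitrage-free lattice with $r_1,\dots,r_T\le\delta$ has*
$$k_T\ge c\,\Theta\,\delta^{-p}.$$

The idea is that good resolution requires about $\delta^{-p}$ independent functions oscillating at scale $\delta$. The dynamics make these functions slowly varying but never annihilate them. They must therefore be kept, while new ones are needed to restore the resolution.

*Proof* Let $V_t\subset L^\infty(\mathbb R^p)$ be the span of the functions $\phi_{t,i}$ from Proposition 1, so that $k_t\ge\dim V_t$. Let $\gamma_\Sigma$ denote the density of $N(0,\Sigma)$. For $1\le s<t$ and $D=A_t\cdots A_{s+1}$, Gaussian conditioning gives
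$$R_{s,t}f(y)\overset{\rm def}{=}R_t\cdots R_{s+1}f(y)=(\gamma_{I-D'D}*f)(D'y).\tag{7}$$
By (4), $R_{s,t}V_s\subseteq V_t$. The operator $R_{s,t}$ is injective, by the invertibility of $D$ and Lemma 1 (i) in the Appendix.

Let $\underline\gamma$ be the minimum of $\gamma_I$ on $[-3,3]^p$. Put $\delta_0=\underline\gamma/8$ and $\ell=8\delta/\underline\gamma\le1$. By a cube we mean an axis-parallel cube of side $\ell$. Let $[f]$ be the supremum of the absolute values of the Lebesgue averages of $f$ over cubes.

*Step 1. For each $t\ge1$, there is a subspace $F_t\subseteq V_t$ with $\dim F_t\ge\frac12\ell^{-p}$ such that, for every $f\in F_t$, the averages of $f$ over some two cubes with a common face differ by at least $\|f\|_\infty$.*

Tile $\mathbb R^p$ by a regular grid of cubes with a uniformly random shift. Two points $y,e$ fall into different cubes with probability at most $\|y-e\|/\ell$. For a cube $Q$ of the grid, put $\phi_Q=\sum_{i:\,e_{t,i}\in Q}\phi_{t,i}$. For some shift we then have
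$$\sum_Q\int_Q(1-\phi_Q)\,d\tilde\mu_t\le\delta/\ell=\underline\gamma/8 .$$
Call $Q$ bad if the average of $\phi_Q$ over $Q$ is less than $3/4$. A bad cube inside $[-3,3]^p$ contributes at least $\underline\gamma\ell^p/4$ to the sum, so there are at most $\frac12\ell^{-p}$ of them. The box $[-3,3]^p$ contains at least $\ell^{-p}$ disjoint pairs of grid cubes with a common face. Hence at least $\frac12\ell^{-p}$ of these pairs, say $(Q_m,Q_m')$, contain no bad cube.

Let $F_t$ consist of the functions $f=\sum_mu_m(\phi_{Q_m}-\phi_{Q_m'})$. As the $\phi_Q$ are nonnegative and sum to one, $\|f\|_\infty\le u\overset{\rm def}{=}\max_m|u_m|$. After a change of sign, we may assume $u=u_m$ for some $m$. Then
$$f\ge u(2\phi_{Q_m}-1),\qquad f\le-u(2\phi_{Q_m'}-1).$$
So the average of $f$ is at least $u/2$ over $Q_m$ and at most $-u/2$ over $Q_m'$. This proves both the stated property and the linear independence of the generators.

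*Step 2.* Call a subspace *slow* if its elements $w$ are smooth and satisfy
$$\sup|\nabla w|\le\frac{\|w\|_\infty}{8\sqrt p\,\ell}.$$
*There is $\theta\in(0,1)$, depending only on $p$, with the following property. If $S\subseteq V_s$ is slow and $|A_t\cdots A_{s+1}|\le\theta$, then $V_t$ contains a slow subspace of dimension $\dim S+\dim F_s$.*

Let $w\in S$ and $f\in F_s$. We have $[w]\ge\frac78\|w\|_\infty$, and the averages of $w$ over cubes with a common face differ by at most $\frac18\|w\|_\infty$. If $\|f\|_\infty\le\frac12\|w\|_\infty$, then $[w+f]\ge\frac38\|w\|_\infty$. Otherwise, Step 1 gives
$$2[w+f]\ge\|f\|_\infty-\tfrac18\|w\|_\infty\ge\tfrac34\|f\|_\infty .$$
In both cases,
$$[w+f]\ge\tfrac18\big(\|w\|_\infty+\|f\|_\infty\big).$$
Thus the sum $S+F_s$ is direct, and each of its elements $h$ satisfies $[h]\ge\frac18\|h\|_\infty$.

If $\theta^2\le\frac12$, then $\frac12I\le I-D'D\le I$. The invertible substitution in (7) preserves the supremum norm, so Lemma 1 (ii) gives
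$$\sup|\nabla R_{s,t}h|\le C\theta\ell^{-1}\|R_{s,t}h\|_\infty .$$
For $\theta$ small enough, $R_{s,t}(S+F_s)$ is therefore slow. Its dimension is as claimed, by injectivity.

*Step 3.* Put $H=2\log(1/\theta)$ and $t_1=1$. Let $t_{n+1}$ be the first stage with
$$\sum_{t_n<t\le t_{n+1}}(1-|A_t|^2)\ge H,$$
and suppose this produces stages $t_1<\dots<t_N\le T$. Each of these sums is less than $H+1$ and the remainder is less than $H$, so $\Theta\le N(H+1)$. Since $|A_t|^2\le\exp(|A_t|^2-1)$, Step 2 applies between $t_n$ and $t_{n+1}$.

Starting from $S=\{0\}$, we obtain a slow subspace of $V_{t_N}$ of dimension at least $\frac12(N-1)\ell^{-p}$. Its sum with $F_{t_N}$ is direct, so
$$k_T\ge\dim V_T\ge\dim V_{t_N}\ge\tfrac12N\ell^{-p}\ge c\,\Theta\,\delta^{-p}.\qquad\square$$

When consecutive stages are strongly correlated, $\Theta$ is much smaller than $T$ and Proposition 2 is far from this bound. A different construction nearly attains it.

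**Theorem 4** *Let $A_t=a_tI$ with $0<|a_t|<1$ for $2\le t\le T$. Then, for $0<\delta\le\frac12$,*
$$k^\star(\delta)\le C\,\Theta\,\delta^{-p}\,\min\big\{\delta^{-p-2},\ \log^{3p/2}(\Theta/\delta)\big\}.$$

*Proof* See Appendix B.2. □

## 6 Application

Throughout this section, $T\ge2$ and $0<\delta\le\delta_0$.

**Example 1 (mean reversion)** Let $A_t=A$ for $t\ge2$, with $A$ invertible. By Theorem 3 and Proposition 2,
$$c\,(1-|A|^2)\,T\delta^{-p}\le k^\star(\delta)\le C\,(1-|A|^2)^{-p/2}\,T\delta^{-p}.$$
So the lattice of Sect. 4 has the optimal order in both $T$ and $\delta$. Applying Theorem 3 to every horizon $t\le T$ shows that the least total number of nodes, and hence of cut collections, has order $T^2\delta^{-p}$. For $p=1$, the lower bound stays of order $T/\delta$ however small the nonzero correlation is.

**Example 2 (random walk)** Let $Z_t$ be a standard Gaussian random walk in $\mathbb R^p$ and $\xi_t=Z_t/\sqrt t$. Then $a_t^2=1-1/t$ and $\Theta=\sum_{t\le T}1/t$. For fixed $\delta$, Theorems 3 and 4 show that $k^\star(\delta)$ has exact order $\log T$.

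If $Z_t$ itself is to be resolved with error $\delta$, we apply Theorem 4 with $\delta/\sqrt T$. This gives width at most
$$C(\sqrt T/\delta)^p\log^{1+3p/2}(T/\delta).$$
Merely quantizing $Z_T$ takes order $(\sqrt T/\delta)^p$ points (Graf and Luschgy 2000), so the protection costs only logarithmic factors. For $p=1$ and large $T$, the random walk thus needs fewer nodes than a stationary autoregression with the same absolute error, although its variance grows.

The allowance price in the application of Šmíd and Kozmík (2024) is a geometric Brownian martingale, an integrable function of $Z_t$. By (2), its node averages form an exact martingale, and so do the prices of European claims on it. Their boundedness condition (40) then holds for every discount factor $\varrho\le1$, with no adjustment of the lattice.

**Example 3 (discrete noise)** Without densities, the width may have to grow exponentially. Let $\xi_0=0$ and $\xi_t=\xi_{t-1}/3+U_t$, with independent fair signs $U_t$. Then $U_t\xi_t\ge\frac12$. Hence $\xi_T$ determines $\bar U_T$, and the sign of $e_{t,\varepsilon_t}$ differs from $U_t$ with probability at most $2\delta$.

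Let $\mathsf H$ denote entropy in bits and $\mathsf h$ the binary entropy function. By (3) and Fano's inequality,
$$\mathsf H(\bar U_T|\varepsilon_T)=\mathsf H(\bar U_T|\bar\varepsilon_T)\le T\,\mathsf h(2\delta).$$
As $\mathsf H(\bar U_T)=T$, we get $k^\star(\delta)\ge2^{T(1-\mathsf h(2\delta))}$.

## 7 Conclusions

Protection against false arbitrage can be built into a lattice without reference to the problem. For scalar Gaussian Markov processes with nonzero one-step correlations, it multiplies the required width by $\Theta$, up to a logarithmic factor. For the stationary autoregressions of Example 1, the factor has exact order $T$.

Three questions remain. First, we do not know whether any logarithm is needed in Theorem 4. Second, the lower bound concerns exact protection of all problems; a single problem, or one with position limits, may need far fewer nodes. Third, averaging the costs within a node hides part of the risk. Problems that are bounded only because of risk aversion are therefore not covered.

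## A Auxiliary results

**Lemma 1** *Let $f\in L^\infty(\mathbb R^p)$, let $\Sigma$ be positive definite, and put $u=\gamma_\Sigma*f$.*

(i) *If $u=0$, then $f=0$.*

(ii) *If $\frac12I\le\Sigma\le I$ and $[f]\ge\frac18\|f\|_\infty$ for cubes of side $\ell\le1$, then $\sup|\nabla u|\le C\ell^{-1}\|u\|_\infty$.*

*Proof* Fix a Schwartz function $\chi$ whose Fourier transform equals one for $|z|\le1$ and zero for $|z|\ge2$. Put $\chi_\Omega=\Omega^p\chi(\Omega\,\bullet)$. Then
$$\chi_\Omega*f=\kappa*u,\qquad\text{where }\hat\kappa(z)=\hat\chi(z/\Omega)\,e^{z'\Sigma z/2}.\tag{8}$$
Letting $\Omega\to\infty$ gives (i).

For (ii), let $\|f\|_\infty=1$ and $m_\ell=\ell^{-p}\mathbf 1_{[0,\ell)^p}$. Choose $\Lambda\ge1$, depending only on $p$, with $\|m_1-m_1*\chi_\Lambda\|_{L^1}\le\frac1{16}$. Put $\Omega=\Lambda/\ell\ge1$. By scaling,
$$\|\chi_\Omega*f\|_\infty\ge\|m_\ell*\chi_\Omega*f\|_\infty\ge[f]-\tfrac1{16}\ge\tfrac1{16}.$$
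We use the standard bound $\|\kappa\|_{L^1}\le C\max_{|\beta|\le p+1}\|\partial^\beta\hat\kappa\|_{L^1}$. In (8) it gives $\|\kappa\|_{L^1}\le C\Omega^{2p+1}e^{2\Omega^2}\le Ce^{3\Omega^2}$, so
$$\|u\|_\infty\ge c\,e^{-3\Omega^2}.\tag{9}$$

Next,
$$\partial_lu=(\partial_l\chi_{4\Omega})*u+\kappa_l*f,\qquad\hat\kappa_l(z)=\mathrm iz_l\big(1-\hat\chi(z/4\Omega)\big)e^{-z'\Sigma z/2}.$$
The same standard bound gives
$$\|\kappa_l\|_{L^1}\le C\int_{|z|\ge4\Omega}|z|^{p+2}e^{-|z|^2/4}\,dz\le Ce^{-3\Omega^2}.$$
Hence $\|\partial_lu\|_\infty\le C\Omega\|u\|_\infty+Ce^{-3\Omega^2}$, and (9) completes the proof. □

To build systems, we use the following *pooling* rule. Suppose that each $R_t\phi_{t-1,i}$ is written as a nonnegative combination of given functions, which we call shapes. For each shape, let $\phi_{t,j}$ be the sum of its multiples over all $i$. Then (4) holds, with $B_{t,i,j}$ the share contributed by $i$. If all contributions to a shape vanish, its column is an arbitrary probability vector.

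**Lemma 2** *Let $(\phi_{t,i})$ be a system and $\bar\nu=\sum_{t,i}\|\phi_{t,i}^-\|_\infty$. There are constants $\beta_{t,i}\ge0$ with $\sum_i\beta_{t,i}\le\bar\nu$ such that the functions $(\phi_{t,i}+\beta_{t,i})/(1+\bar\nu)$, together with one constant function at each stage $t\ge1$, form a nonnegative system.*

*Proof* Put $\nu_{t,i}=\|\phi_{t,i}^-\|_\infty$, and define $\beta_T=\nu_T$ and $\beta_{t-1}=\nu_{t-1}+B_t\beta_t$. Then $\beta_t\ge\nu_t$ and $\sum_i\beta_{t,i}=\sum_{s\ge t}\sum_i\nu_{s,i}$. Moreover,
$$R_t(\phi_{t-1,i}+\beta_{t-1,i})=\sum_jB_{t,i,j}(\phi_{t,j}+\beta_{t,j})+\nu_{t-1,i}.$$
Pool the last terms with the previous constant function, which gives the constant $\sum_{s<t}\sum_i\nu_{s,i}$. Finally, divide all functions by $1+\bar\nu$. □

## B Proofs

### B.1 Proof of Proposition 2

Divide $(-1,1)$ into $2n$ equal intervals and take their preimages under $y\mapsto y/(1+|y|)$. Their products partition $\mathbb R^p$ into $(2n)^p$ sets. Represent each set by the point of its closure nearest to the origin, so that $|y-\epsilon_t(y)|\le|y|$. Put
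$$\Delta(y)=4\sqrt p\,(1+|y|)^2/n .$$
The inverse of the above map has derivative $(1-|u|)^{-2}$ at $u$. Hence, if $1+|y|\le n/2$, every point of the set containing $y$ lies within $\Delta(y)$ of $y$. Otherwise $\Delta(y)\ge2(1+|y|)$. In both cases, $|y-\epsilon_t(y)|\le\Delta(y)$.

We have $f_t(x,y)=\gamma_\Sigma(y-A_tx)/\gamma_I(y)$ with $\Sigma=I-A_tA_t'\ge\sigma^2I$. Therefore
$$\log\frac{f_t(\xi_{t-1},\xi_t)}{f_t(\xi_{t-1},\xi_t+d)}\le\frac{|d|\,|U_t|}{\sigma}+\frac{|d|^2}{2\sigma^2}+|d|\,|\xi_t| .$$
If $\Delta(\xi_t)<\sigma\le1$, we are in the first case above, and
$$1-\alpha_t\le-\log\alpha_t\le\Delta(\xi_t)\,(1+|U_t|+|\xi_t|)/\sigma .$$
If $\Delta(\xi_t)\ge\sigma$, the resulting bound on $1-\alpha_t$ is trivial. By (5), $r_t\le C/(n\sigma)$. It remains to take $n=\lceil C/(\sigma\delta)\rceil$. □

### B.2 Proof of Theorem 4

For the logarithmic bound, we propagate Gaussian bumps on a grid. Each step leaves small remainders, and giving each of them a node would be too costly. We confine them to one finite-dimensional space by a projection that commutes with the dynamics. Lemma 2 then removes the small negative values that the projection creates.

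Write $\gamma_a$ for the density of $N(0,aI)$ and $G_a$ for convolution with it.

*Step 1: reduction to Brownian motion.* Put $\tau_t=(a_2\cdots a_t)^2$, with $\tau_1=1$. Comparing covariances, we may take $\xi_t=W(\tau_t)/(a_2\cdots a_t)$ for a standard Brownian motion $W$. Call an interval $(2^{-b-1},2^{-b}]$, $b=0,1,\dots$, a *block* if it contains some $\tau_t$.

There are at most $6\Theta$ blocks. To see this, split the stages into runs, starting a new run at $t=1$ and whenever $a_t^2<\frac12$. There are at most $2\Theta$ runs. Within a run, $\log_2(1/\tau_t)$ increases by at most $2(1-a_t^2)$ per stage, and a run with total increase $X$ meets at most $X+2$ blocks.

Let $M\in\mathbb N$ and $\sigma^2=1/(2M)$. In each block, take the *update times* $2^{-b}(1-m\sigma^2)$, $0\le m<M$. Observed at all these times in decreasing order, $W$ is a Markov process. Its operator $R$ between times $\tau>\tau'$ is $G_{\tau-\tau'}$. It suffices to find a nonnegative system for this process whose resolution satisfies
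$$r\le C\sigma\sqrt\tau\quad\text{at every update time }\tau.\tag{10}$$
Indeed, for a stage $t$, let $\tau$ be the smallest update time with $\tau\ge\tau_t$. Apply $G_{\tau-\tau_t}$ to the functions of time $\tau$ and keep their representatives. After rescaling, this is a nonnegative system for $\xi$, because products of the matrices $B$ again have unit column sums. Since $\tau-\tau_t\le2\sigma^2\tau_t$, the triangle inequality gives $r_t\le C\sigma$. A suitable $M$ of order $\delta^{-2}$ makes this at most $\delta$.

There are at most $6\Theta M$ update times, and the ratio of consecutive ones is at most $1-\sigma^2$. Proposition 2, applied to $W(\tau)/\sqrt\tau$ with accuracy $\sigma$, gives (10) with width at most $C\Theta\sigma^{-2-2p}$. This proves the first bound.

*Step 2: Gaussian sums.* Put $\lambda=C_0\log(2\Theta/\sigma)$, where the large constant $C_0$ is chosen at the end. Call a quantity *negligible* if it is bounded by
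$$C(\lambda\Theta/\sigma)^Ce^{-c\lambda},$$
with $c$ and $C$ independent of $C_0$. Square roots of negligible quantities are negligible, and so are sums of at most $C(\lambda\Theta/\sigma)^C$ terms with a common negligible bound. Only a fixed number of such bounds occur below. We can therefore choose $C_0$, depending only on $p$, so that all of them are at most $\sigma$.

Put
$$h=\sigma/\sqrt\lambda,\qquad\varphi_z=\gamma_{\sigma^2}(\bullet-z),\qquad w=(1-e^{-\lambda})h^p\gamma_{\sigma^2}.$$
By Poisson summation, for $a\ge\sigma^2/2$ and all $x$,
$$\Big|h^p\sum_{z\in h\mathbb Z^p}\gamma_a(z-x)-1\Big|\le\sum_{n\in\mathbb Z^p\setminus\{0\}}e^{-\pi^2\lambda|n|^2}\le e^{-\lambda}.$$
Using $\gamma_{\sigma^2}(z-x)\gamma_{\sigma^2}(y-z)=\gamma_{2\sigma^2}(y-x)\,\gamma_{\sigma^2/2}(z-\frac{x+y}2)$, we get
$$1-2e^{-\lambda}\le\sum_{z\in h\mathbb Z^p}w(z-x)\le1,\qquad\sum_{z\in h\mathbb Z^p}w(z-x)\varphi_z\le\gamma_{2\sigma^2}(\bullet-x).\tag{11}$$
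Using $\gamma_{\sigma^2}(x)=2^{p/2}e^{-|x|^2/4\sigma^2}\gamma_{2\sigma^2}(x)$, we also get, uniformly in $x$,
$$\sum_zh^p\varphi_z(x)\|x-z\|\le C\sigma,\qquad\sum_{|z-x|\ge\sqrt\lambda/2}w(z-x)\ \text{ is negligible}.\tag{12}$$

*Step 3: a projection commuting with the dynamics.* We use Fourier series in the coordinates of the Appell transformation of the heat equation. For $s\in[\lambda,\lambda+1]$, $\theta\in\mathbb Z^p$ and $N=\lceil\lambda^{3/2}/\sigma\rceil$, put
$$u_{s,\theta}(y)=\exp\Big(-\frac{|y|^2}{2s}+\frac{\mathrm i\,\theta'y}{s}\Big),\qquad\hat f_s(\theta)=(2\pi s)^{-p}\int\frac{f(y)}{u_{s,\theta}(y)}\,dy,$$
$$\Pi_sf=\sum_{\theta\in\{-N,\dots,N\}^p}\hat f_s(\theta)\,u_{s,\theta}.$$
This is defined when $\int|f|e^{|y|^2/2s}dy<\infty$, and it is real for real $f$. For $s<s'$, Gaussian integration gives
$$G_{s'-s}u_{s,\theta}=\varrho\,u_{s',\theta},\qquad G_{s'-s}\frac1{u_{s',\theta}}=\Big(\frac{s'}s\Big)^p\frac{\varrho}{u_{s,\theta}},\tag{13}$$
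where $\varrho=(s/s')^{p/2}e^{-|\theta|^2(1/s-1/s')/2}\in(0,1]$. Hence, by Fubini's theorem,
$$G_{s'-s}\Pi_s=\Pi_{s'}G_{s'-s}.\tag{14}$$

We claim that
$$\|\varphi_z-\Pi_s\varphi_z\|_\infty\ \text{ is negligible for }|z|\le3\sqrt\lambda.\tag{15}$$
Completing the square gives $F(y)\overset{\rm def}{=}\varphi_z(y)e^{|y|^2/2s}=K\gamma_a(y-z^*)$, where $K\le C$, $\sigma^2\le a\le2\sigma^2$ and $|z^*|\le6\sqrt\lambda$. By Poisson summation, the series defining $\Pi_s\varphi_z$, if taken over all $\theta\in\mathbb Z^p$, equals
$$\varphi_z(y)+e^{-|y|^2/2s}\sum_{n\ne0}F(y+2\pi sn).$$
For $|y|\ge s$, the last term is at most $C\sigma^{-p}e^{-\lambda/2}$. For $|y|\le s$, it is negligible because $|y+2\pi sn-z^*|\ge s|n|$. Finally, the coefficients are at most $Ce^{-\sigma^2|\theta|^2/2s^2}$ in modulus, and $\sigma^2N^2/2s^2\ge\lambda/8$. So the sum of the omitted terms is negligible, which proves (15).

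*Step 4: one block.* We construct a system, not yet nonnegative, block by block. By Brownian scaling, let the current block be $(\frac12,1]$. The preceding update time is then at least $1+2\sigma^2$. Let $f_i$ be its functions, propagated by $G$ to time $1+2\sigma^2$; in the first block, take the single function $1$. Assume inductively that
$$\nu=\sum_i\|f_i^-\|_\infty\le1,\qquad\text{so that}\qquad1\le\sum_if_i^+\le2 .$$

Let $\Gamma=\{z\in h\mathbb Z^p:|z|\le3\sqrt\lambda\}$. For $z\in\Gamma$, put $b_{i,z}=(w*f_i^+)(z)$ if $|z|\le\sqrt\lambda$, and $b_{i,z}=0$ otherwise. With all grid points ranging over $\Gamma$ and $1\le m<M$, define
$$d_0(z)=\sum_ib_{i,z},\qquad d_m(z')=\sum_zd_{m-1}(z)\,w(z'-z),$$
$$\rho_{m,z}=d_{m-1}(z)\Big(G_{\sigma^2}\varphi_z-\sum_{z'}w(z'-z)\varphi_{z'}\Big).$$
Put $\Phi_m=\sum_zd_m(z)\varphi_z$. By (11), $d_m\le2h^p$ and $\rho_{m,z}\ge0$. Also,
$$\Phi_m=G_{\sigma^2}\Phi_{m-1}-\sum_z\rho_{m,z}.\tag{16}$$

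In particular, $d_m(z)\varphi_z\le G_{m\sigma^2}\Phi_0$. Evaluating this at the point $z$ and using $(m+1)\sigma^2\le\frac12$, we find
$$d_m(z)\le e^{-\lambda}\sum_{z'}d_0(z')\qquad\text{for }|z|>2\sqrt\lambda .$$
For $|z|\le2\sqrt\lambda$, the number $1-\sum_{z'\in\Gamma}w(z'-z)$ is negligible by (11) and (12). Hence $\int\rho_{m,z}$ is negligible for every $z\in\Gamma$. Moreover, $\rho_{m,z}\le2G_{\sigma^2}\varphi_z$ gives $\int\rho_{m,z}e^{|y|^2/\lambda}dy\le C$. By the Cauchy–Schwarz inequality, all coefficients of $\Pi_s\rho_{m,z}$ are therefore negligible.

Put $s_m=\lambda+m\sigma^2$. At the update time $1-m\sigma^2$, the system consists of

- the *main* functions $d_m(z)\,\Pi_{s_m}\varphi_z$, $z\in\Gamma$;
- the *inherited* functions $G_{m\sigma^2}\big(G_{2\sigma^2}f_i-\sum_zb_{i,z}\Pi_{s_0}\varphi_z\big)$, one for each $i$;
- the *corrections*, one nonnegative multiple of each of the shapes $\pm\operatorname{Re}u_{s_m,\theta}$ and $\pm\operatorname{Im}u_{s_m,\theta}$, $\theta\in\{-N,\dots,N\}^p$.

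For $m=0$, the corrections are zero and (4) holds by pooling. For $m\ge1$, (14) gives
$$G_{\sigma^2}\big(d_{m-1}(z)\Pi_{s_{m-1}}\varphi_z\big)=\sum_{z'}d_{m-1}(z)\,w(z'-z)\,\Pi_{s_m}\varphi_{z'}+\Pi_{s_m}\rho_{m,z}.$$
The last term is a nonnegative combination of the correction shapes, with negligible coefficients. By (13), each earlier correction passes to the corresponding new shape, and its coefficient does not increase. Pooling thus defines the corrections and gives (4). The sum of their supremum norms stays negligible throughout the block.

By (11), $\sum_zb_{i,z}\varphi_z\le G_{2\sigma^2}f_i^+$. So the norms of the negative parts of the inherited functions sum to at most
$$\nu+\sum_zd_0(z)\,\|\varphi_z-\Pi_{s_0}\varphi_z\|_\infty .$$
By (15), the last sum is negligible, and so are the negative parts of the main functions. A block therefore increases $\nu$ by a negligible amount, with the same bound for all blocks. As there are at most $6\Theta$ blocks, $\nu$ stays negligible, which justifies the inductive assumption.

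*Step 5: conclusion.* The number $\bar\nu$ in Lemma 2, a sum over at most $6\Theta M$ update times, is negligible. The lemma gives a nonnegative system. By (15), its main functions differ negligibly from $d_m(z)\varphi_z$ in the supremum norm. Give these functions the representatives $z$, and all others the representative $0$.

By (12) and $d_m\le2h^p$, the main functions contribute at most $C\sigma$ to the resolution. Up to a negligible term, the remaining nodes have total probability $1-\mathbb E\,\Phi_m(W(1-m\sigma^2))$. The densities of $W$ within the block are bounded, so (16) shows that this exceeds $1-\mathbb E\,\Phi_0(W(1))$ only negligibly. Finally,
$$\Phi_0(y)\ge\sum_{|z|\le\sqrt\lambda}w(z-y).$$
For $|y|\le\sqrt\lambda/2$, the right-hand side differs negligibly from one, by (11) and (12). The probability $\mathbb P[|W(1)|>\sqrt\lambda/2]$ is negligible as well. So the remaining nodes have negligible probability and, by the Cauchy–Schwarz inequality, a negligible contribution to the resolution. This proves (10).

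Each block adds $|\Gamma|+4(2N+1)^p\le C(\lambda^{3/2}/\sigma)^p$ functions. The width is therefore at most
$$C\,\Theta\,\sigma^{-p}\lambda^{3p/2}\le C\,\Theta\,\delta^{-p}\log^{3p/2}(\Theta/\delta).\qquad\square$$

## References

Athreya KB, Ney P (1978) A new approach to the limit theory of recurrent Markov chains. Trans Am Math Soc 245:493–501

Diaconis P, Fill JA (1990) Strong stationary times via a new form of duality. Ann Probab 18:1483–1522

Graf S, Luschgy H (2000) Foundations of quantization for probability distributions. Springer, Berlin

Jourdain B, Pagès G (2019) Convex order, quantization and monotone approximations of ARCH models. arXiv:1910.00799

Klaassen P (1998) Financial asset-pricing theory and stochastic programming models for asset/liability management: a synthesis. Manag Sci 44:31–48

Kontoyiannis I, Meyn SP (2009) Approximating a diffusion by a hidden Markov model. arXiv:0906.0259

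Kuhn D (2008) Aggregation and discretization in multistage stochastic programming. Math Program 113:61–94

Löhndorf N, Shapiro A (2019) Modeling time-dependent randomness in stochastic dual dynamic programming. Eur J Oper Res 273:650–661

Maggioni F, Pflug GC (2019) Guaranteed bounds for general nondiscrete multistage risk-averse stochastic optimization programs. SIAM J Optim 29:454–483

Miclo L, Patie P (2019) On intertwining relations between Ehrenfest, Yule and Ornstein–Uhlenbeck processes. arXiv:1904.10693

Nummelin E (1978) A splitting technique for Harris recurrent Markov chains. Z Wahrsch Verw Gebiete 43:309–318

Pagès G, Wilbertz B (2012) Intrinsic stationarity for vector quantization: foundation of dual quantization. SIAM J Numer Anal 50:747–780

Pflug GC, Pichler A (2014) Multistage stochastic optimization. Springer, Cham

Philpott AB, de Matos V, Finardi E (2013) On solving multistage stochastic programs with coherent risk measures. Oper Res 61:957–970

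Rogers LCG, Pitman JW (1981) Markov functions. Ann Probab 9:573–582

Šmíd M, Kozmík V (2024) Approximation of multistage stochastic programming problems by smoothed quantization. Rev Manag Sci 18:2079–2114

Wright SE (1994) Primal-dual aggregation and disaggregation for stochastic linear programs. Math Oper Res 19:893–918
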